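# Bootstrapped Regression Needs Superpolynomially Many Samples or Oracle Calls in Deterministic Offline Reinforcement Learning, Even with Episodic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Most value-based offline reinforcement learning (RL) methods fit the value of a state to targets computed from what happened after it. We determine the worst-case cost of this design, up to constant factors in the exponent, when the function class is accessed through a regression oracle. We assume deterministic dynamics and rewards, two actions, a uniform behavior policy, exact realizability and all-policy concentrability. Losses, targets and ensembles are unrestricted.

Consider horizon $H$, concentrability $H^2$ and classes of size $4^H$, and measure cost by the larger of the numbers of samples and oracle calls. With an action-value class, learning a policy to constant accuracy costs $2^{\Theta(H)}$ from single transitions and $2^{\Theta(\sqrt{H\log H})}$ with full episodic memory. With only a state-value class, learning the optimal value costs $2^{\Theta(H)}$ with or without memory. Both tasks have polynomial cost, with the same oracle, once the loss at a state may also depend on the transition that entered it.

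## 1 Introduction

Offline RL must assemble a good policy from trajectories that are individually poor. The standard tool is bootstrapping: a value function is regressed on rewards and on value estimates at later states. Guarantees for this procedure usually require Bellman completeness, which says that the function class contains the backups of its own members (Chen & Jiang, 2019). Without completeness, errors can grow at every step.

Much work tries to contain this growth by changing the loss or the target. Value-based Episodic Memory (VEM; Ma et al., 2021) changes both. It treats the dynamics as deterministic, learns state values with an expectile loss, and builds targets by planning along stored trajectories. Its analysis is tabular. It is natural to ask whether some choice of loss and memory-based target makes bootstrapping efficient under realizability alone.

Known lower bounds do not settle this. Those that apply to every learner under concentrability use stochastic transitions (Foster et al., 2022; Jia et al., 2024), and deterministic problems are statistically easy. Counterexamples for particular algorithms leave room for a better target.

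We study the property that these methods share: information travels only from later time steps to earlier ones. We call any regression-oracle algorithm with this property a *backward learner*.

We make three contributions.

- We prove superpolynomial lower bounds for all backward learners, even when every policy is covered. In the hard instances, the optimal value of a state is almost independent of its observed future.
- We match these bounds up to constant factors in the exponent, for every memory length. This needs a new regression step that keeps overestimation much rarer than underestimation.
- We show that a two-sided learner has polynomial cost with the same oracle. The obstacle is therefore the direction of information flow.

| Class and goal | Backward, one step | Backward, full memory | Two-sided, one step |
|---|---|---|---|
| $V$-class, learn $V_1^*$ | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ | $\mathrm{poly}(H)$ |
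| $Q$-class, learn a policy | $2^{\Theta(H)}$ | $2^{\Theta(\sqrt{H\log H})}$ | $\mathrm{poly}(H)$ |

*Table 1: Worst-case cost of expected error $1/5$ in the setting of Section 2, with concentrability $H^2$ and class size $4^H$.*

## 2 Background

### 2.1 Preliminaries

We consider a Markov decision process (MDP) with finite layers $\mathcal S_1,\dots,\mathcal S_H$, actions $\{0,1\}$ and a random initial state. Transitions and rewards are deterministic. Rewards are nonnegative and sum to at most $1$ along any path. We write $J(\pi)$ for the expected return, and $\pi^*,V^*,Q^*$ for an optimal policy and its values. Value functions are zero beyond layer $H$.

The behavior policy is uniform. Let $\mu_h$ be its law of $(s_h,a_h)$, and let $\|\cdot\|_h$ be the $L^1(\mu_h)$ norm. We assume *all-policy concentrability*: the law $d_h^\pi$ of $(s_h,a_h)$ under any Markov policy satisfies $d_h^\pi\le C\mu_h$.

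Each layer has a list $\mathcal F_h$ of $M\ge2$ functions with values in $[0,1]$.

- In a **$Q$-instance**, $Q_h^*\in\mathcal F_h$ for all $h$. The learner outputs a policy $\hat\pi$, with error $J(\pi^*)-J(\hat\pi)$.
- In a **$V$-instance**, $V_h^*\in\mathcal F_h$ for all $h$. The learner outputs $\hat V_1$, with error $\|\hat V_1-V_1^*\|_1$.

The learner knows $H$, $C$ and $M$. If $\hat\pi$ is greedy for $Q$, the performance difference identity and concentrability give

$$J(\pi^*)-J(\hat\pi)\le 2C\sum_h\|Q_h-Q_h^*\|_h.\tag{1}$$

With **memory $m$**, the data $\mathcal D_h$ consist of $n$ independent behavior segments $(s_h,a_h,r_h,\dots,s_{h+m})$, truncated at the end of the episode. The sets $\mathcal D_h$ are independent, so short segments cannot be relinked. For full memory, $m=H$, our results also hold when all the $\mathcal D_h$ are suffixes of the same $n$ episodes.

### 2.2 Value-based Methods as Backward Learners

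An **oracle call at layer $h$** specifies layer-$h$ states $x_i$ from the data and arbitrary losses $\phi_i$. It returns the first $f\in\mathcal F_h$ that minimizes $\sum_i\phi_i(f(x_i))$. For a $Q$-class, $f(x_i)$ is the vector of both action values. The learner can evaluate a returned function at any state it meets, in training or at test time. It has no other access to the class.

A **backward learner** processes $h=H,\dots,1$ and makes at most $T$ adaptive calls per layer. Its calls at layer $h$ may depend in any way on

- the data $\mathcal D_h,\dots,\mathcal D_H$,
- the values on these data of all functions returned so far, and
- internal randomness.

Its final output may use all the data and all returned functions. Its computation is unlimited, and its estimates need not belong to the class. Its *cost* is $\max\{n,T\}$.

Consider any method that repeatedly minimizes a sum of per-sample losses with frozen, forward-looking targets. Over $\mathcal F_1\times\dots\times\mathcal F_H$, each minimization splits into one call per layer. These calls can be reordered into a single backward pass. The definition thus covers fitted $Q$-iteration and the fitted forms of VEM's critic, implicit $Q$-learning (Kostrikov et al., 2022) and conservative $Q$-learning with a fixed penalty (Kumar et al., 2020). It excludes residual gradients, emphatic traces and learned occupancy ratios, which carry information forward in time.

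## 3 Method

This section describes the two algorithms behind our upper bounds. The first is a backward learner that uses memory optimally. The second passes information in both directions.

### 3.1 Envelope Regression with Episodic Memory

In a deterministic MDP, any action sequence gives a lower bound on $Q^*$, provided the value at its endpoint is not overestimated. We use the estimates at intermediate layers only to select actions. Overestimation then compounds only once every $m$ layers.

Suppose estimates $\theta_{h+1},\dots,\theta_H$ have been built, with greedy policy $\hat\pi$. From a pair $x=(s_h,a_h)$, follow $\hat\pi$ and define

$$y_h(x)=\min\Big\{1,\ r_h+\dots+r_{h+m-1}+\max_a\theta_{h+m}(s_{h+m},a)\Big\}.\tag{2}$$

Keep the segments of $\mathcal D_h$ whose actions after the first agree with $\hat\pi$. Each reveals $y_h$ at its first pair. Let $\hat P$ be the empirical law of these pairs. We build $\theta_h$ one binary digit at a time.

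**Algorithm 1 (Envelope regression; parameters $B,\kappa,\delta$).** Set $\theta=0$. For $i=1,\dots,B$:

1. Set $t=\theta+2^{-i}$, and let $R$ be the set of all layer-$h$ pairs.
2. Call the oracle to maximize $\hat P(R\cap\{f<t\})-\kappa\hat P(f<y_h)$.
3. If the maximum exceeds $\delta$, *accept* $f$, remove $\{f<t\}$ from $R$, and return to step 2.
4. Otherwise, add $2^{-i}\mathbf 1_R$ to $\theta$.

Output $\theta_h=\theta$. It can be evaluated at any pair from the values of the accepted functions.

### 3.2 Two-Sided Regression

For a transition $(s,a,r,s')$ at layer $h$, let $\Delta_h^{a'}=r+Q_{h+1}(s',a')-Q_h(s,a)$. Consider the convex objective

$$\Phi(Q)=\sum_h\mathbb E_{\mu_h}\Big[Q_h(s,a)+\beta\sum_{a'}(\Delta_h^{a'})_+^2\Big].\tag{3}$$

This is a penalized Bellman linear program. We minimize its empirical version $\hat\Phi$ by the Frank–Wolfe method.

**Algorithm 2 (Two-sided regression; parameters $\beta,T$).** Set $Q=0$. For $k=0,\dots,T-1$:

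1. At each layer, obtain the $f_h\in\mathcal F_h$ that minimizes
$$\sum_{\mathcal D_h}\Big(1-2\beta\sum_{a'}(\Delta_h^{a'})_+\Big)f(s,a)+2\beta\sum_{\mathcal D_{h-1}}\sum_{a'}(\Delta_{h-1}^{a'})_+\,f(s',a').\tag{4}$$
2. Set $Q\leftarrow Q+\frac{2}{k+2}(f-Q)$.

Here $\mathcal D_0$ is empty. The output is the greedy policy of $Q$. For a $V$-class, read $Q_h(s,a)$ as $V_h(s)$ and output $V_1$. The sum over $\mathcal D_{h-1}$ is the only term that a backward learner could not use.

## 4 Theoretical Analysis

We first state the bounds for backward learners, then the bound for two-sided regression. A toy example explains the mechanism. The appendix contains the complete proofs.

### 4.1 The Cost of Backward Learning

**Theorem 1 (Action values).** *There are absolute constants $H_0,c_1,c_2>0$ such that the following holds. Let $H\ge H_0$, $H^2\le C\le2^H$ and $1\le m\le H$. Put*

$$\mathcal E=\min\Big\{H,\ \frac{H\log_2C}{m}+\sqrt{H\log_2C}\Big\}.$$

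*(a) Every backward learner with memory $m$, $n\le2^{c_1\mathcal E}$ and $T\le M/(50H)$ has expected error greater than $1/5$ on some $Q$-instance.*

*(b) Some backward learner with memory $m$, $n\le2^{c_2\mathcal E}\log M$ and $T\le2^{c_2\mathcal E}$ has expected error at most $1/5$ on every $Q$-instance.*

**Theorem 2 (State values).** *Let $H\ge2$ and $C\ge4H$.*

*(a) For any memory, every backward learner with $n\le2^H/(50H)$ and $T\le M/(50H)$ has expected error greater than $1/5$ on some $V$-instance.*

*(b) Some backward learner with memory $1$, $n=2^{O(H)}\log M$ and $T=1$ has expected error at most $1/5$ on every $V$-instance.*

The class size $M$ is arbitrary in both lower bounds. A backward learner with too few samples must therefore make nearly as many calls as there are functions in the class.

**Remark 1.** With a $Q$-class, memory starts to improve the order of the exponent at $m\approx\log C$ and stops at $m\approx\sqrt{H\log C}$. With a $V$-class alone, it never does. The action values matter because they identify which stored continuation to follow.

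**Remark 2.** Suppose the calls may also depend on $b$ bits in total computed at earlier layers, for example to select a hyperparameter. Trying all $2^b$ strings gives a backward learner with $2^bT$ calls. The lower bounds persist whenever $2^bT\le M/(50H)$.

### 4.2 Polynomial Cost with Two-Sided Regression

**Theorem 3.** *For every $\varepsilon\in(0,1)$, Algorithm 2 with memory $1$, suitable $\beta$, $T=\mathrm{poly}(H,C,1/\varepsilon)$ and $n=\mathrm{poly}(H,C,1/\varepsilon)\log M$ has expected error at most $\varepsilon$ on every $Q$-instance and every $V$-instance.*

Table 1 follows from the three theorems with $C=H^2$ and $M=4^H$.

### 4.3 Toy Example

Consider two kinds of states that look alike. At a *skill* state, one hidden action continues and the other fails. Continuing to the end earns reward $1$. At a *luck* state, a hidden clock decides when failure occurs, whatever the actions. The optimal values are $1$ and $0$.

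Give the clock a geometric distribution. Under the behavior policy, both kinds then survive each step with probability $1/2$. No target computed from the future separates $V^*$ from a random labeling with the same frequency of ones, except on an exponentially rare event. Coverage can still hold, because new skill states enter the data at every layer. Recent entry reveals a skill state, but it is a fact about the past.

This example proves Theorem 2(a). With a $Q$-class, the learner could discover the continuing action, so Theorem 1(a) needs another construction. There the continuing action is public, and each state casts a sequence of votes about its hidden value. Any one vote is a fair coin in the data. Each trajectory lies at most once, which preserves coverage.

## 5 Related Work

**Offline Reinforcement Learning.** Under completeness, fitted $Q$-iteration has polynomial sample complexity (Chen & Jiang, 2019), and Xi & Xie (2026) give its tight horizon dependence. Without completeness, Foster et al. (2022) and Jia et al. (2024) prove lower bounds with stochastic transitions. We borrow three ideas from those two papers: using many anonymous copies of each state, separating true coverage from coverage after aggregation, and stretching steps into blocks to neutralize trajectories. Our instances are deterministic and statistically easy, so their hardness has a different source.

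**Limits of Dynamic Programming.** Exponential error growth is known for squared-loss backups (Dann et al., 2018) and for policy search by dynamic programming (Krishnamurthy et al., 2025). Perdomo et al. (2023) separate fitted $Q$-iteration from least-squares temporal difference learning. Golowich et al. (2024) separate online exploration from regression. To our knowledge, no earlier result covers all backward regression procedures on well-covered deterministic problems.

**Residual Methods.** It is classical that determinism makes the Bellman residual observable (Baird, 1995; Saleh & Jiang, 2019). Objective (3) descends from approximate linear programming (de Farias & Van Roy, 2003; Desai et al., 2012), and Yang et al. (2026) use related penalties offline. Theorem 3 combines these ideas with the standard Frank–Wolfe analysis (Jaggi, 2013). Its role is to complete the separation.

**Episodic Control.** Hu et al. (2021) and Ma et al. (2021) plan along stored trajectories, and Abraham et al. (2026) use multi-step inequalities. Discarding non-greedy continuations goes back to Watkins (1989). The asymmetric error guarantee of Algorithm 1 is in the spirit of reliable learning (Kalai et al., 2012).

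## 6 Conclusion

In deterministic offline RL with realizability and coverage, no loss or memory-based target gives a backward learner polynomial worst-case cost. Memory reduces the exponent from $H$ to $\sqrt{H\log C}$ when action values are available. Using the incoming transition makes the cost polynomial.

The lower bounds concern oracle access, so they do not restrict algorithms that exploit the structure of a particular class. The upper bounds assume exact realizability and determinism. We have not matched the constants in the exponents.

## Appendix A: Lower Bounds

### A.1 Hiding the True Function

Take a *base MDP* with concentrability $C$. Give each state $s$ a public label $z(s)$, which includes its layer, and a hidden bit $c(s)$. Suppose its optimal value, either $V^*(s)$ or the vector $Q^*(s,\cdot)$, equals $q(z(s),c(s))$ for a fixed map $q$. Let $X_h$ be a behavior segment from layer $h$, with every state replaced by its label.

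We call the base MDP **$\eta$-hiding** if two conditions hold.

1. There is a function $p$ of labels such that, for each $h$, the pair $(X_h,c(s_h))$ is within total variation $\eta$ of a pair $(\tilde X,\tilde c)$ satisfying $\Pr(\tilde c=1\mid\tilde X)=p(\text{first label of }\tilde X)$.
2. Some initial label has probability at least $1/2$, and the hidden bit is uniform given this label. At these states, $V^*=c$ in the $V$ case and $Q^*(s,a)=\mathbf 1\{a=c\}$ in the $Q$ case.

**Lemma 1.** *If an $\eta$-hiding base MDP exists and $H(T/M+n\eta)\le1/25$, then every backward learner has expected error greater than $1/5$ on some instance.*

*Proof.* We construct a random instance. Take $N$ disjoint copies of the base MDP and start each episode in a uniform copy. This preserves concentrability. Name each state by its label and an independent uniform tag in $[0,1]$.

A *decoy* is a function $s\mapsto q(z(s),c'(s))$, where the bits $c'(s)$ are independent with means $p(z(s))$. Form $\mathcal F_h$ from $M-1$ independent decoys, and insert the true function at a uniform position.

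Draw the training episodes and one test episode. Choose $N$ so that these lie in distinct copies with probability at least $0.995$, and condition on that event. The conditioning does not change the law of the base trajectories.

The *ghost run* is the execution with the true entry deleted from every list. Let $A_h$ be the event that, for some layer-$h$ call of the ghost run, the full list would have returned its true entry. If no $A_h$ occurs, the real and ghost runs coincide.

To bound $\Pr(A_h)$, use the ghost lists at layers after $h$ and the full list at layer $h$. This hybrid agrees with the ghost run until the true entry is first returned. Hence $A_h$ is the event that the hybrid returns that entry.

The hybrid is determined by the internal randomness, the data $\mathcal D_h,\dots,\mathcal D_H$, the later decoys' values on these data, and the $M\times n$ table of values of $\mathcal F_h$ on the first states of $\mathcal D_h$. Given the labels, all tags and decoy bits are independent of the hidden bits. The later datasets are either independent of $\mathcal D_h$ or suffixes of it.

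Replace the $n$ pairs $(X_h,c(s_h))$ by independent copies of $(\tilde X,\tilde c)$. This changes probabilities by at most $n\eta$. Given all the other inputs, the $M$ rows of the table are now independent and identically distributed, wherever the true entry is. Its position is therefore independent of the hybrid's input. At most $T$ positions are returned, so
$$\Pr(A_h)\le T/M+n\eta.$$

Finally, suppose the test state has the label in condition 2. Its hidden bit is independent of its tag, its decoy values and the training data. The ghost run then chooses the wrong action with probability $1/2$, or has expected absolute value error at least $1/2$. We may clip value estimates to $[0,1]$, so these losses are bounded by $1$.

The real run thus has expected error at least $0.995(1/4-1/25)>1/5$. Some fixed instance has at least this expected error. ∎

### A.2 Proof of Theorem 2(a)

A *sink* has zero reward until the end of the episode. A *corridor* to a state is a path from layer $1$ to that state, along which both actions advance with zero reward. Sink and corridor states have labels that identify them within the base MDP. We set their hidden bits to $0$, and $q$ reads their values from their labels.

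A skill state is $(h,\sigma)$ with $\sigma\in\{0,1\}^H$. Action $\sigma_h$ advances to $(h+1,\sigma)$, or earns reward $1$ if $h=H$. The other action leads to the sink.

A luck state is $(h,t)$ with $h\le t\le H$. Both actions advance if $h<t$, and both lead to the sink if $h=t$. It never earns reward.

Both kinds have label $(h,\mathrm{live})$. The hidden bit is $1$ for skill and $0$ for luck, and equals $V^*$. An episode starts as follows:

- with probability $1/4$, at a skill state with uniform $\sigma$;
- with probability $1/4$, at a luck state with $\Pr(t\ge h)=2^{1-h}$ for $h\le H$;
- with probability $1/2$, in a corridor to $(h,\sigma)$, with $h\in\{2,\dots,H\}$ and $\sigma$ uniform.

A skill state at layer $h\ge2$ has behavior probability at least $2^{-H}/(2H)$, and probability at most $2^{-H}$ under any policy. The sink has behavior probability at least $1/4$ from layer $2$ on. All other state probabilities are independent of the policy. Including a factor $2$ for the action, concentrability is at most $4H$.

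Given a skill state at layer $h$, the bits $\sigma_h,\dots,\sigma_H$ are uniform. For either kind, each survival before layer $H$ is therefore a fair coin independent of the actions. Modify luck episodes that reach layer $H$ so that they receive a fair-coin reward. The two kinds now have identical segment laws, and the modification has probability at most $2^{-H}$.

The base MDP is thus $2^{-H}$-hiding, and Lemma 1 applies. ∎

### A.3 The Voting Construction

**Lemma 2.** *Let $H\ge32$. Let $\ell,u,K\ge1$ be integers with $\ell\le H/4$ and $K(\ell+u)\le H/2$. In the $Q$ case, there is a base MDP with concentrability at most $12H4^\ell$ that is $\eta$-hiding for*
$$\eta=2^{-\ell K/2}+2^{-u}\mathbf 1\{m>u\}.$$

*Proof.* Put $L=\ell+u$, $\lambda=2^{-\ell}$ and $W=2H/\lambda$. Layers $2,\dots,H-KL$ form block $0$. The remaining layers form blocks $1,\dots,K$, each of length $L$. Sinks and corridors are as in A.2.

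**Dynamics.** A *live* state in block $k$ is $(h,c,e,b)$, where $c,b\in\{0,1\}$ and $0\le e\le k$. Action $0$ leads to the sink. Action $1$ leads to $(h+1,c,e,b)$ within a block, and to $(h+1,c,e+b,0)$ across a block boundary. At layer $H$, action $1$ earns reward $c$. All other rewards are zero, so $Q^*(s,\cdot)=(0,c)$.

The hidden bit is $c$. The label is $(h,j)$, where $j=k-e$ if $c=1$ and $j=e$ if $c=0$. Crossing a boundary increases $j$ by the *vote* $c\oplus b$. Thus $b$ indicates a lie at the next vote, and $e$ is the number of recorded votes that disagree with $c$.

Layer $1$ contains four *decision* states $(c,b)$, with a common label and hidden bit $c$. Action $a$ leads to $(2,\mathbf 1\{a=c\},0,b)$.

**Initial distribution.** We prescribe unnormalized behavior probabilities for the live states. In block $0$, let
$$w_h(c,0,b)=\max\{1,W2^{2-h}\}.$$
These weights equal $1$ at the end of the block, because $H/2-2\ge1+\ell+\log_2H$. At position $t\in\{0,\dots,L-1\}$ of a later block, let
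$$w_h(c,e,1)=\lambda^e,\qquad w_h(c,e,0)=\lambda^e\max\{1,2^{\ell-t}\}.$$

Under the behavior policy, a live state passes half its weight to its successor. This inflow never exceeds the prescribed weight. Within a block, weights fall by at most a factor $2$ per layer. At a boundary, the inflow to $(c,e,0)$ is at most $(\lambda^e+\lambda^{e-1})/2\le\lambda^{e-1}$, and the inflow to $(c,e,1)$ is zero.

Give each decision state initial weight $W$, which produces exactly $w_2$. For every live state at a layer $h\ge3$, supply the missing weight through its own corridor. This corridor has weight at most $\lambda^{e-1}$ if $b=0$, and at most $\lambda^e$ if $b=1$.

The corridors into one layer have total weight at most $2(1+1/\lambda)/(1-\lambda)\le6/\lambda$. All corridors together therefore weigh at most $3W$, and the normalizing constant $Z$ lies in $[4W,7W]$. Decision states have probability at least $4/7$, which gives condition 2.

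**Coverage.** Under any policy, the weight of a state is at most the total initial weight from which it can be reached.

A live state with parameters $(c,e,b)$ can be reached through entry at $(c,e,b)$ in its own block. If $b=0$, it can also be reached through entry at $(c,e,0)$ or $(c,e-1,1)$ in an earlier block. These corridors contribute at most $2H\lambda^{e-1}$. Decision states contribute at most $2W$, and only if $e\le1$.

The total is at most $3W\lambda^{e-1}$, while the behavior weight is at least $\lambda^e$. Including the action, the ratio is at most $6W/\lambda=12H4^\ell$. The sink has behavior probability at least $2/7$ whenever it is reachable. Corridor and decision probabilities do not depend on the policy. This proves the concentrability bound.

**Hiding.** Condition 1 is trivial for segments that start in a corridor or the sink. For a live start, define the ideal pair by keeping the first label and the hidden bit. Generate the rest of the segment with uniform actions, independent fair votes, and reward $\mathbf 1\{j>K/2\}$ for action $1$ at layer $H$. Given the first label, this segment is independent of the hidden bit.

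Couple the real and ideal segments using the same actions. The first $u$ transitions cross at most one boundary. If they cross one, the starting state is in block $0$ or at a position $t\ge L-u=\ell$. In both cases $w_h(c,e,0)=w_h(c,e,1)$. The real vote $c\oplus b$ is then fair given $(c,e)$ and the actions, so we may use it as the ideal vote.

The segments can now differ only in two cases.

- We have $m>u$, and the first $u$ actions are all $1$. This has probability at most $2^{-u}$.
- The episode is live at layer $H$ with $e\ge K/2$. Otherwise, $\mathbf 1\{j>K/2\}=c$ at that layer. This event has probability at most $8\lambda^{K/2}/Z\le\lambda^{K/2}$.

For a decision start, $b$ is uniform given the hidden bit and the first action, and the next label is always $(2,0)$. Apply the same coupling from layer $2$. This proves condition 1. ∎

### A.4 Proof of Theorem 1(a)

Write $\Lambda=\log_2C$ and choose
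$$\ell=\lfloor\Lambda/8\rfloor,\qquad u=\min\{m,\lfloor\sqrt{H\Lambda}/8\rfloor\},\qquad L=\ell+u,\qquad K=\lfloor H/(2L)\rfloor.$$

For large $H$ we have $\ell\ge\Lambda/16$, $L\le H/4$ and $K\ge H/(4L)$. Also $12H4^\ell\le12C^{3/4}\le C$, so Lemma 2 gives an admissible MDP.

Since $L\le2\max\{\Lambda,\min\{m,\sqrt{H\Lambda}\}\}$,
$$\frac{\ell K}{2}\ge\frac{H\Lambda}{128L}\ge\frac{\mathcal E}{512}.$$

If $m>u$, then $m>\sqrt{H\Lambda}/8$. In that case $\mathcal E\le9\sqrt{H\Lambda}$ and $u\ge\sqrt{H\Lambda}/16\ge\mathcal E/144$.

Hence $\eta\le2\cdot2^{-\mathcal E/512}$ in all cases. Because $\mathcal E\ge\sqrt H$, the choice $c_1=1/600$ gives $Hn\eta\le1/50$ for large $H$. Lemma 1 completes the proof. ∎

## Appendix B: Upper Bounds

We take the datasets to be independent across layers. Shared episodes can be split into $H$ groups, which costs a factor $H$.

### B.1 One-Step Regression and Proof of Theorem 2(b)

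Let $g_h$ be the true function in either kind of instance. Choose $\hat f_h$ to minimize the empirical mean of
$$f+4(Y-f)_+,\qquad Y=r+\max_{a'}\hat f_{h+1}(s',a').$$
The maximum is omitted for a $V$-class.

The exact target $Y^*=r+V^*(s')$ is at most $g_h$. Given the argument of $g_h$, equality holds with probability at least $1/2$. With target $Y^*$, the population loss of $f$ therefore exceeds that of $g_h$ by at least
$$\mathbb E[f-g_h+2(g_h-f)_+]=\|f-g_h\|_h.$$

Let $e_h=\|\hat f_h-g_h\|_h$. Then $\mathbb E|Y-Y^*|\le2e_{h+1}$. By Hoeffding's inequality, $n=O(\delta^{-2}\log(HM))$ makes all empirical losses $\delta$-accurate with probability at least $0.9$. On this event $e_h\le16e_{h+1}+2\delta$, so $\sum_he_h\le16^H\delta$.

Taking $\delta=16^{-H}/10$ proves Theorem 2(b). Taking $\delta=16^{-H}/(20C)$ and applying (1) proves Theorem 1(b) when $\mathcal E=H$. ∎

### B.2 Proof of Theorem 1(b)

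**Lemma 3.** *Algorithm 1 accepts at most $1/\delta$ functions per digit. With $\zeta=2^{-B}$, its output satisfies*
$$\hat P(y_h>\theta_h+\zeta)\le B/\kappa,\qquad \hat P(\theta_h>Q_h^*)\le B\big(\delta+\kappa\hat P(y_h>Q_h^*)\big).$$

*Proof.* An accepted $f$ removes more than $\delta+\kappa\hat P(f<y_h)$ of empirical mass from $R$. Each digit therefore accepts at most $1/\delta$ functions, and their values of $\hat P(f<y_h)$ sum to at most $1/\kappa$.

Suppose $y_h(x)>\theta_h(x)+\zeta$. Since $y_h\le1$, some digit of $\theta_h(x)$ is $0$. At the last such digit, $t(x)=\theta_h(x)+\zeta$, and some accepted $f$ has $f(x)<t(x)<y_h(x)$. Summing over accepted functions gives the first bound.

Suppose $\theta_h(x)>Q_h^*(x)$. Some digit is $1$. At the last such digit, $x$ remains in $R$ and $t(x)=\theta_h(x)$. The stopping rule, applied to $f=Q_h^*$, gives
$$\hat P(R\cap\{Q_h^*<t\})\le\delta+\kappa\hat P(Q_h^*<y_h).$$
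Summing over digits gives the second bound. ∎

By B.1 we may assume $\mathcal E<H$. Shorten the segments if necessary so that $m\le\lceil\sqrt{H\log_2C}\rceil$. Set
$$B=H+5,\quad \kappa=32BCH,\quad G=B\kappa C,\quad k=\lceil H/m\rceil,\quad \delta=\frac1{96CHG^k}.$$

**Generalization.** Condition on the later datasets, which fixes $\hat\pi$ and $y_h$. Each segment is kept with probability at least $2^{1-m}$, independently of its first pair. The kept pairs are therefore independent draws from $\mu_h$.

There are at most $(M+1)^{B/\delta}$ possible outputs $\theta_h$. By the Chernoff and Hoeffding bounds and a union bound,
$$n=O(2^mB\delta^{-3}\log M)$$
samples make the three empirical probabilities in Lemma 3 accurate to within $\delta$ at every layer, with probability at least $31/32$. Assume this event.

**Overestimation.** Let $o_h=\mu_h(\theta_h>Q_h^*)$, with $o_h=0$ for $h>H$. If $y_h(x)>Q_h^*(x)$, then $\theta_{h+m}$ exceeds $Q_{h+m}^*$ at the endpoint of (2) with its greedy action. Apply concentrability to the policy that is uniform through layer $h$ and follows $\hat\pi$ afterwards. This gives $\mu_h(y_h>Q_h^*)\le Co_{h+m}$. By Lemma 3,
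$$o_h\le\delta+B\big(\delta+\kappa(Co_{h+m}+\delta)\big)\le G(o_{h+m}+\delta).$$
Hence $o_h\le2\delta G^k$.

**Reachability of errors.** Call a pair *faulty* if $\theta_h>Q_h^*$ or $y_h>\theta_h+\zeta$ there. Each layer's faulty pairs have mass at most $3\delta G^k+B/\kappa=1/(16CH)$.

Call a state *safe* if no faulty pair, including its own pairs, can be reached from it. For each layer, some deterministic Markov policy reaches that layer's faulty set whenever this is possible. Concentrability and a union bound over layers show that the initial state is unsafe with probability at most $1/16$.

**Safe states.** Successors of safe states are safe. Let $U_h\ge0$ be the largest value of $Q_h^*-\theta_h$ at a safe layer-$h$ state, or $0$ if there is none. At such a state $\theta_h\le Q_h^*$, so
$$V_h^*(s)-Q_h^*(s,\hat\pi(s))\le V_h^*(s)-\max_a\theta_h(s,a)\le U_h.$$

The clipping in (2) is inactive at safe states. Telescoping along its path gives $Q_h^*-y_h\le\sum_{t>h}U_t$. It follows that $U_h\le\zeta+\sum_{t>h}U_t$, and so $\sum_hU_h\le2^H\zeta=1/32$. This sum bounds the loss of $\hat\pi$ from any safe initial state.

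The expected error is at most $1/32+1/16+1/32<1/5$. The number of calls per layer is at most $B(1+1/\delta)$. Finally, $\log G=O(\log C)$ because $C\ge H^2$. Thus $m+\log(1/\delta)=O(\mathcal E)$, which gives the stated bounds on $n$ and $T$. ∎

### B.3 Proof of Theorem 3

Set $\alpha=\varepsilon/(9C)$, $\beta=H^3C^2/\alpha$ and $T=\lceil32\beta H/\alpha\rceil$.

**The objective controls the error.** Let $S=\sum_h\mathbb E_{\mu_h}\sum_{a'}(\Delta_h^{a'})_+^2$. The residuals of $Q^*$ are nonpositive, so
$$\Phi(Q)-\Phi(Q^*)=\sum_h\mathbb E_{\mu_h}(Q_h-Q_h^*)+\beta S.$$

Start from $(s_h,a_h)\sim\mu_h$ and then follow $\pi^*$. Along this path,
$$Q_h^*-Q_h=\sum_{t\ge h}\Delta_t^{a_{t+1}}.$$
Concentrability and the inequality $x_+\le\nu+x_+^2/(4\nu)$ give
$$\mathbb E_{\mu_h}(Q_h^*-Q_h)_+\le C\big(H\nu+S/(4\nu)\big).$$

Take $\nu=\alpha/(2H^2C)$ and use $|x|=x+2(-x)_+$. Summing over layers yields
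$$\sum_h\|Q_h-Q_h^*\|_h\le\alpha+\Phi(Q)-\Phi(Q^*).\tag{5}$$
For a $V$-class, follow $\pi^*$ from $s_h$ itself. The same inequality results.

**Optimization.** The calls (4) minimize the linearization of $\hat\Phi$ over the product class, which contains the true function. Along a line segment between two $[0,1]$-valued tuples, each residual changes at rate at most $2$. The derivative of $\hat\Phi$ along that segment is therefore $16\beta H$-Lipschitz.

Let $D_k=\hat\Phi(Q^k)-\hat\Phi(Q^*)$ and $\gamma_k=2/(k+2)$. Convexity and smoothness give
$$D_{k+1}\le(1-\gamma_k)D_k+8\beta H\gamma_k^2.$$
By induction, $D_T\le32\beta H/(T+2)\le\alpha$.

**Generalization.** The output is one of at most $M^{HT}$ tuples. Each per-sample term of (3) lies in $[0,1+8\beta]$. By Hoeffding's inequality,
$$n=O\Big(H^2\beta^2\alpha^{-2}\big(HT\log M+\log(2H/\alpha)\big)\Big)$$
samples ensure $|\hat\Phi-\Phi|\le\alpha$ on all these tuples and on the true function, with probability at least $1-\alpha$.

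On this event, (5) is at most $4\alpha$. The expected error is therefore at most $5\alpha\le\varepsilon$ for a $V$-instance. By (1), it is at most $8C\alpha+\alpha\le\varepsilon$ for a $Q$-instance. ∎
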